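# A Projection Proof of the Oracle Property for Penalized Credible Region Confounder Selection

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** A confounder selection method should retain the covariates related to the outcome or the exposure and discard the rest. Wilson and Reich (2014) showed that their penalized credible region estimator does so with probability tending to one, and that the retained coefficients have the oracle normal limit. Their theorem assumes a fixed number of covariates, asymptotically normal posterior means, a scaled posterior precision with a positive definite limit, and a penalty parameter satisfying $n^{-1/2}\ll\lambda_n\ll n^{1/2}$. We give a short proof of the full theorem under the same assumptions. It rests on one deterministic inequality evaluated at two points. The first point gives the exact zeros, and the second bounds the distance to the oracle estimator. The proof needs no preliminary convergence rate, Karush–Kuhn–Tucker conditions, auxiliary penalized problem, or limit theorem for minimizers.

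**KEY WORDS:** Adaptive LASSO; Confounder selection; Credible region; Exact penalty; Oracle property.

## 1. Introduction

An estimated exposure effect can depend strongly on which covariates are used for adjustment. Wilson and Reich (2014), building on Bondell and Reich (2012), choose these covariates by minimizing the squared distance to the posterior mean plus a weighted $L_1$ penalty. A covariate is penalized heavily only if it appears unrelated to both the outcome and the exposure. Their Theorem 1 is an oracle property in the sense of Fan and Li (2001): the estimator selects the target model and is asymptotically as precise as if that model were known.

The estimator is of adaptive LASSO type, and there are three standard ways to prove such a result. Zou (2006) finds the limit of a rescaled objective function and passes to its minimizer using the epi-convergence results of Geyer (1994) and Knight and Fu (2000). A separate argument with the Karush–Kuhn–Tucker (KKT) conditions then gives the exact zeros. A second approach constructs a candidate solution on the target model and verifies the KKT conditions of the full problem (Huang et al., 2008; Wainwright, 2009).

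The most elementary approach, which follows Fan and Li (2001), has three stages. One proves that the penalized estimator is $\sqrt n$-consistent, uses that rate to exclude the irrelevant covariates, and then derives the limit law of the remaining coefficients. Wang and Leng (2007) and Suzuki and Yoshida (2018) organize their results this way for a quadratic form centered at an initial estimator, the setting closest to ours. Short versions of the first two stages appear in Amann and Schneider (2018, Proposition 3 and Theorem 6), and of all three in Ghosh et al. (2026, Theorem 5.1 and Proposition 5.2). These are the simplest proofs we know and are our point of comparison. Wilson and Reich's own proof is in a Web Appendix that was not available to us.

In this paper we replace the three stages with one inequality. The usual exclusion argument sets an unwanted coefficient to zero while holding the others fixed, and it needs a rate to bound the cost of that move. We instead project onto the target model in the metric of the posterior precision. The cost of this move can be bounded wherever the estimator lies, so no rate is needed. The same inequality also gives the distance to the oracle estimator.

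The ingredients are classical. Comparing a minimizer with its nearest point in a set is the standard proof of the exact penalty principle (Clarke, 1983, Proposition 2.4.3; see Burke, 1991, for its history). Comparing objective values is the "basic inequality" method of LASSO theory (Bühlmann and van de Geer, 2011). The projection that defines the oracle estimator also appears in Suzuki and Yoshida (2018, Theorem 3). Our contribution is to combine these ideas into a shorter proof, which does not rely on any of the cited results.

## 2. Methods

### 2.1 Model and estimator

Let $\boldsymbol\beta=(\beta_0,\beta_x,\beta_1,\dots,\beta_p)^T$ be the true coefficients of the intercept, the exposure, and $p$ covariates in the outcome model. Let $\boldsymbol\gamma=(\gamma_0,\gamma_1,\dots,\gamma_p)^T$ be the true coefficients in the model for the exposure given the covariates. Throughout, $p$, $\boldsymbol\beta$, and $\boldsymbol\gamma$ are fixed. The target model is

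$$
\mathcal A=\{0,x\}\cup\{1\le j\le p:\ \beta_j\ne0\text{ or }\gamma_j\ne0\}.
$$

Write $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\gamma}$ for the posterior means from $n$ observations, and $\Sigma_y$ for the positive definite posterior covariance of the outcome coefficients. For $\lambda_n>0$, the estimator of Wilson and Reich (2014, equation (6)) is

$$
\tilde{\boldsymbol\beta}=\underset{\mathbf b}{\operatorname{argmin}}\ (\mathbf b-\hat{\boldsymbol\beta})^T\Sigma_y^{-1}(\mathbf b-\hat{\boldsymbol\beta})+J(\mathbf b),
\qquad J(\mathbf b)=\lambda_n\sum_j\hat w_j|b_j|, \tag{1}
$$

where $\hat w_0=\hat w_x=0$ and $\hat w_j=(|\hat\beta_j|+|\hat\gamma_j|)^{-2}$ for $j=1,\dots,p$. The selected model is $\mathcal A_n=\{j:\tilde\beta_j\neq0\}$. We use the conventions $1/0=\min\emptyset=\infty$ and $\infty\cdot0=0$, so an infinite weight forces its coefficient to be zero.

### 2.2 Projection reformulation

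Define $\langle\mathbf u,\mathbf v\rangle=\mathbf u^T\Sigma_y^{-1}\mathbf v$, and let $\|\cdot\|$ always denote the corresponding norm. The objective in (1) is then $\|\mathbf b-\hat{\boldsymbol\beta}\|^2+J(\mathbf b)$. Let $P$ be the orthogonal projection, in this inner product, onto

$$
\mathcal M=\{\mathbf b: b_j=0\text{ for all }j\notin\mathcal A\}.
$$

Note that $\boldsymbol\beta\in\mathcal M$. We call $\boldsymbol\beta^\circ=P\hat{\boldsymbol\beta}$ the oracle estimator. In the normal linear model with a flat prior, it is the least squares fit using only the variables in $\mathcal A$.

Let $s$ and $S$ be the square roots of the smallest and largest eigenvalues of $\Sigma_y^{-1}$, and put

$$
R=\|\hat{\boldsymbol\beta}-\boldsymbol\beta^\circ\|,\qquad
\varepsilon=\frac{\lambda_n}{s}\sum_{j\in\mathcal A}\hat w_j,\qquad
L=\frac{\lambda_n}{S}\min_{j\notin\mathcal A}\hat w_j. \tag{2}
$$

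These measure the lack of fit of the target model, the strength of the penalty inside it, and the strength of the penalty outside it.

## 3. Theoretical Results

The assumptions and theorem are those of Wilson and Reich (2014).

**ASSUMPTION 1:** $\mathbf C_n=\Sigma_y^{-1}/n$ converges in distribution, or equivalently in probability, to a constant positive definite matrix $\mathbf C$. We write $\mathbf C_{n,11}$ and $\mathbf C_{11}$ for the blocks with rows and columns in $\mathcal A$.

**ASSUMPTION 2:** $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}N(0,\mathbf C^{-1})$, and $\sqrt n(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)$ also has a centered normal limit.

**THEOREM 1:** *Suppose Assumptions 1 and 2 hold, $\lambda_n/\sqrt n\to0$, and $\lambda_n\sqrt n\to\infty$. Then*

$$
\operatorname{pr}(\mathcal A_n=\mathcal A)\to1
\qquad\text{and}\qquad
\sqrt n(\tilde{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{\mathcal A})\xrightarrow{d}N(0,\mathbf C_{11}^{-1}).
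$$

The theorem follows from a statement that holds for every dataset and uses neither assumption.

**LEMMA 1:** *If $L>2R+\varepsilon$, then $\tilde{\boldsymbol\beta}\in\mathcal M$ and $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^\circ\|\le\varepsilon$.*

Under the assumptions $R$ is bounded in probability, while the two conditions on $\lambda_n$ send $\varepsilon$ to zero and $L$ to infinity. The Appendix contains the complete proofs of both results.

**REMARK 1:** The only property of $\hat{\boldsymbol\gamma}$ used is $\sqrt n$-consistency. The proof also allows a data-dependent $\lambda_n$, provided its two limits hold in probability.

**REMARK 2:** The weights enter the proof only through the bounds $\hat w_j=O_p(1)$ for $j\in\mathcal A$ and $1/\hat w_j=O_p(1/n)$ for $j\notin\mathcal A$. It therefore covers Wilson and Reich's two-exposure weights $(|\hat\beta_j|+|\hat\gamma_j|+|\hat\delta_j|)^{-2}$, provided the estimate $\hat{\boldsymbol\delta}$ from the second exposure model is $\sqrt n$-consistent and $\mathcal A$ is enlarged by the covariates with $\delta_j\ne0$.

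Path consistency for the credible region formulation follows as well. By (1), $\tilde{\boldsymbol\beta}$ minimizes $\sum_j\hat w_j|b_j|$ over the credible ellipsoid $\{\mathbf b:\|\mathbf b-\hat{\boldsymbol\beta}\|\le\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}\|\}$. Since $\lambda_n=1$ satisfies both rate conditions, the path obtained by varying the radius contains the model $\mathcal A$ with probability tending to one.

## 4. Discussion

A two-dimensional example shows why the preliminary rate disappears. Suppose $\Sigma_y^{-1}$ has unit diagonal and off-diagonal entry $\rho\ne0$, that $\hat{\boldsymbol\beta}=(\hat\beta_1,0)$, and that the second coordinate is to be removed. Replacing $\mathbf b$ with $(b_1,0)$ changes the quadratic term by

$$
-2\rho(b_1-\hat\beta_1)b_2-b_2^2.
$$

To bound this above by a multiple of $|b_2|$, one must first control $b_1-\hat\beta_1$. That is the purpose of the first stage in the usual proof. Replacing $\mathbf b$ with $P\mathbf b=(b_1+\rho b_2,0)$ changes the quadratic term by $-(1-\rho^2)b_2^2$, whatever the value of $b_1$. The retained coefficient moves, but it carries only the weak part of the penalty.

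Avoiding derivatives is particularly convenient in confounder selection, because $\mathcal A$ can contain covariates with $\beta_j=0$ and $\gamma_j\ne0$. For these covariates, consistency does not keep $\tilde\beta_j$ away from the kink of the penalty, so a proof by stationarity equations needs subgradients. Lemma 1 treats all coordinates in $\mathcal A$ alike.

Like the original, Theorem 1 concerns the estimator (1) with fixed dimension and fixed true coefficients. It does not assert uniformity over the parameter space, or that a particular tuning rule such as forward selection meets the conditions on $\lambda_n$.

## Appendix: Proofs

### Proof of Lemma 1

Let $d=\|\tilde{\boldsymbol\beta}-P\tilde{\boldsymbol\beta}\|$ be the distance from $\tilde{\boldsymbol\beta}$ to $\mathcal M$, and take any $\mathbf m\in\mathcal M$. Setting the coordinates of $\tilde{\boldsymbol\beta}$ outside $\mathcal A$ to zero gives a point of $\mathcal M$, so $d\le S\sum_{j\notin\mathcal A}|\tilde\beta_j|$. Also, $|\tilde\beta_j-m_j|\le\|\tilde{\boldsymbol\beta}-\mathbf m\|/s$ for every $j$. Using the first bound outside $\mathcal A$ and the second inside it,

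$$
J(\tilde{\boldsymbol\beta})-J(\mathbf m)\ \ge\ Ld-\varepsilon\|\tilde{\boldsymbol\beta}-\mathbf m\|.
$$

Because $\hat{\boldsymbol\beta}-\boldsymbol\beta^\circ$ is orthogonal to $\mathcal M$, expanding both squares about $\boldsymbol\beta^\circ$ gives

$$
\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}\|^2-\|\mathbf m-\hat{\boldsymbol\beta}\|^2
=\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^\circ\|^2-\|\mathbf m-\boldsymbol\beta^\circ\|^2
-2\langle\tilde{\boldsymbol\beta}-P\tilde{\boldsymbol\beta},\ \hat{\boldsymbol\beta}-\boldsymbol\beta^\circ\rangle .
$$

The inner product is at most $Rd$ by the Cauchy–Schwarz inequality. The left sides of the two displays have a nonpositive sum, since $\tilde{\boldsymbol\beta}$ minimizes (1). Hence

$$
\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^\circ\|^2+(L-2R)\,d\ \le\ \|\mathbf m-\boldsymbol\beta^\circ\|^2+\varepsilon\|\tilde{\boldsymbol\beta}-\mathbf m\|
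\qquad\text{for all }\mathbf m\in\mathcal M. \tag{3}
$$

Take $\mathbf m=P\tilde{\boldsymbol\beta}$. Then $\|\mathbf m-\boldsymbol\beta^\circ\|=\|P(\tilde{\boldsymbol\beta}-\boldsymbol\beta^\circ)\|\le\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^\circ\|$, so (3) gives $(L-2R-\varepsilon)d\le0$. Thus $d=0$.

Take $\mathbf m=\boldsymbol\beta^\circ$. Then (3) gives $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^\circ\|^2\le\varepsilon\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^\circ\|$, which proves the second claim. ∎

### Proof of Theorem 1

By Assumption 1, $s/\sqrt n$ and $S/\sqrt n$ converge in probability to positive constants. By Assumption 2, $|\hat\beta_j|+|\hat\gamma_j|$ has a positive limit in probability for each covariate in $\mathcal A$ and is $O_p(n^{-1/2})$ for every other covariate. Thus $\hat w_j=O_p(1)$ for $j\in\mathcal A$ and $1/\hat w_j=O_p(1/n)$ for $j\notin\mathcal A$. From (2) and $\boldsymbol\beta\in\mathcal M$,

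$$
R\le\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|=O_p(1),\qquad
\varepsilon=\frac{\lambda_n}{\sqrt n}\,O_p(1)=o_p(1),\qquad
\frac1L=\frac{O_p(1)}{\lambda_n\sqrt n}=o_p(1).
$$

Lemma 1 therefore applies with probability tending to one. It gives $\operatorname{pr}(\mathcal A_n\subseteq\mathcal A)\to1$ and, since $\sqrt n\,\varepsilon/s=o_p(1)$, also $\sqrt n(\tilde{\boldsymbol\beta}-\boldsymbol\beta^\circ)=o_p(1)$.

Orthogonality of $\hat{\boldsymbol\beta}-\boldsymbol\beta^\circ$ to $\mathcal M$ means that $\{\mathbf C_n(\hat{\boldsymbol\beta}-\boldsymbol\beta^\circ)\}_{\mathcal A}=0$. Since $\boldsymbol\beta^\circ-\boldsymbol\beta$ vanishes outside $\mathcal A$,

$$
\mathbf C_{n,11}\sqrt n(\boldsymbol\beta^\circ_{\mathcal A}-\boldsymbol\beta_{\mathcal A})
=\{\mathbf C_n\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)\}_{\mathcal A}
\xrightarrow{d}N(0,\mathbf C_{11}),
$$

where the covariance is the $\mathcal A$ block of $\mathbf C\mathbf C^{-1}\mathbf C=\mathbf C$. Slutsky's theorem now yields $\sqrt n(\tilde{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{\mathcal A})\xrightarrow{d}N(0,\mathbf C_{11}^{-1})$.

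Finally, let $j\in\mathcal A$. The event $\tilde\beta_j=0$ is the event $\sqrt n(\tilde\beta_j-\beta_j)=-\sqrt n\beta_j$. If $\beta_j\ne0$, its probability tends to zero by tightness. If $\beta_j=0$, its probability tends to zero by the portmanteau theorem, because the normal limit puts no mass on $\{0\}$. Hence $\operatorname{pr}(\mathcal A\subseteq\mathcal A_n)\to1$. ∎

## References

Amann, N. and Schneider, U. (2018). Asymptotic confidence regions based on the adaptive Lasso with partial consistent tuning. arXiv:1810.02665.

Bondell, H. D. and Reich, B. J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. *J. Am. Statist. Assoc.* **107**, 1610–1624.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer, Heidelberg.

Burke, J. V. (1991). An exact penalization viewpoint of constrained optimization. *SIAM J. Control Optim.* **29**, 968–998.

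Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–1360.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* **22**, 1993–2010.

Ghosh, S., Gupta, S., and Ghosh, S. (2026). L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092.

Huang, J., Ma, S., and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. *Statist. Sinica* **18**, 1603–1618.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356–1378.

Suzuki, T. and Yoshida, N. (2018). Penalized least squares approximation methods and their applications to stochastic processes. arXiv:1811.09016.

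Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183–2202.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *J. Am. Statist. Assoc.* **102**, 1039–1048.

Wilson, A. and Reich, B. J. (2014). Confounder selection via penalized credible regions. *Biometrics* **70**, 852–861.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Assoc.* **101**, 1418–1429.
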